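\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\app}{\mathit{app}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Space Bounds for Bin Packing over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliding window bin packing problem asks for an estimate of the number of unit bins needed by the last $n$ items of a stream. Beigel and Fu gave a randomized $(1+\epsilon)$-approximation scheme that stores a constant number of items when $\epsilon$ is constant and all sizes are at least a constant $\delta$. We determine how the space must depend on $\epsilon$, $\delta$ and $n$. Assume that each size is a word of $w\ge 10\log n$ bits, that $\delta\le\frac13$, and that $n^{-1/2}\le\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0$. We show that every randomized single pass scheme needs
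\[
\Omega\Bigl(\frac1\epsilon\cdot\log\min\Bigl(\frac1\delta,\frac1\epsilon\Bigr)\cdot\log\min\Bigl(\frac1\delta,n\Bigr)\Bigr)
\]
words, even if it outputs only a number. If also $w\ge\log^3\frac1\epsilon$, a deterministic scheme that is allowed one additional bin matches this bound. Space here is the memory kept between arrivals, and time is not restricted. Under these assumptions the complexity is $\Theta(\frac1\epsilon\log^2\frac1\delta)$ words for $\delta\ge\epsilon$, and $\Theta(\frac1\epsilon\log\frac1\epsilon\log n)$ words for unrestricted sizes. Thus constant space requires sizes bounded away from zero, and the factor $\log\frac1\epsilon$ of geometric grouping cannot be avoided over sliding windows.
\end{abstract}

\section{Introduction}

In bin packing, items with sizes in $(0,1]$ are to be placed in as few unit bins as possible. The approximation schemes for this problem begin by replacing the input with a list that has few distinct sizes. The linear grouping of Fernandez de la Vega and Lueker~\cite{FL} leaves $O(\frac1{\epsilon^2})$ sizes, and the geometric grouping of Karmarkar and Karp~\cite{KK} leaves $O(\frac1\epsilon\log\frac1\epsilon)$. Such short descriptions make it possible to estimate the optimum from a sample~\cite{BBS,BF} or from a stream~\cite{BF,CV}.

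Beigel and Fu~\cite{BF} considered the sliding window model, in which only the last $n$ items are to be packed. Their scheme for ordinary streams accepts all sizes. Their scheme for sliding windows accepts only the class $S(\delta)$, in which every size is at least $\delta$, and it stores a number of items polynomial in $\frac1{\epsilon\delta}$. They give no lower bound for this model. We ask whether the restriction to $S(\delta)$ can be removed, and how far the polynomial can be reduced.

Two earlier lower bounds are close to this question. Datar, Gionis, Indyk and Motwani~\cite{DGIM} showed that approximately counting the ones in a window takes $\Theta(\frac1\epsilon\log^2n)$ bits. Their lower bound argument carries over to bin packing with unrestricted sizes, where it accounts for $\frac1\epsilon\log n$ words of $\log n$ bits. For ordinary streams, Cormode and Vesel\'y~\cite{CV} combined geometric grouping with quantile summaries and obtained a scheme with $O(\frac1\epsilon\log\frac1\epsilon\log\Opt)$ words. Their lower bound, for comparison-based algorithms, is smaller by the factor $\log\frac1\epsilon$ that comes from the grouping. Their method can be run on the sliding window quantile summaries of Arasu and Manku~\cite{AM} at the cost of further logarithmic factors. We know of no earlier space lower bound for bin packing that contains the grouping factor.

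We prove that every randomized sliding window scheme for $S(\delta)$ needs
$\Omega(\frac1\epsilon\log\Gamma\log\Delta)$ words, where
\begin{equation}\label{GD}
\Gamma=\min\Bigl(\frac1\delta,\frac1\epsilon\Bigr),\qquad
\Delta=\min\Bigl(\frac1\delta,n\Bigr).
\end{equation}
This holds for words of $w\ge10\log n$ bits, $\delta\le\frac13$, and $n^{-1/2}\le\epsilon\le\epsilon_0$. The algorithm may encode its memory in any way, and it need not describe a packing. The main work is to obtain the factor $\log\Gamma$ against an algorithm that outputs a single number and may fail with constant probability.

We also give a deterministic scheme with $O(\frac1\epsilon\log\Gamma\log\Delta)$ words when, in addition, $w\ge\log^3\frac1\epsilon$. For fixed $\epsilon$ this last condition holds for all large $n$. In this range, randomization saves at most a constant factor of space. We make no claim about the running time of the scheme.

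Section~\ref{model-sec} defines the model and outlines the methods. Section~\ref{hidden-sec} proves the probabilistic lemmas behind the lower bound. The main results are stated in Section~\ref{main-sec}. Section~\ref{lower-sec} proves the lower bound, and Section~\ref{upper-sec} presents the matching algorithm.

\section{Model of Computation and Overview of Methods}\label{model-sec}

Logarithms are to base $2$.

\begin{definition}\mbox{}
\begin{itemize}
\item A \emph{word} has $w$ bits. An item size is a multiple of $2^{-w}$ in $(0,1]$.
\item In the \emph{$S(\delta)$-bin packing} problem all sizes are at least $\delta$. The case $\delta=2^{-w}$ is the problem with unrestricted sizes.
\item Once $n$ items have arrived, the \emph{window} is the list of the last $n$ items. We write $\Opt(I)$ for the least number of unit bins that hold a list $I$, and $\Opt$ when $I$ is the window.
\end{itemize}
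\end{definition}

\noindent{\bf Sliding Window Model:} An algorithm knows $n,w,\epsilon,\delta$ and reads the stream once. It is an \emph{$(\epsilon,\eta)$-approximation} if, for every fixed stream of at least $n$ items, its output $\app$ after the last item satisfies
\[
\Opt\le\app\le(1+\epsilon)\Opt+\eta
\]
with probability at least $\frac34$. A deterministic algorithm is therefore correct at all times. The \emph{space} is the largest number of bits kept from one arrival to the next. Computation is free, and so is access to a fixed random string.

\subsection{Overview of Our Method}

\subsubsection{The Lower Bound}

We measure sizes in units of $\frac1N$ and perturb them slightly. The perturbations decide which sets of items can use all $N$ units of a bin. Every other bin uses at most $N-1$ units, so the optimum reveals how many bins can be made full.

The first part of the stream stores information in the perturbations of items of $k$ units, for $1\le k<K$. A stored value is repeated a number of times proportional to $\frac1k$, so all values take about the same volume. Each of the $\log K$ dyadic ranges of $k$ can then change the optimum by the same amount. These changes add up, which lets us store $\frac1\epsilon\log K$ values instead of $\frac1\epsilon$.

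The second part of the stream reads this information with large items that leave gaps of chosen sizes. A gap accepts any smaller item with the same $k$, and there are far too many stored items to give each its own gap. We therefore store the values in increasing order, and let those below the ones being read expire.

A randomized algorithm could estimate a plain sum of the changes by sampling. To prevent this, the second part groups the stored values into random tuples, and a tuple changes the optimum only if more than three quarters of its bits are ones. We show that a small memory cannot tell whether a few such tuples are present.

Several ingredients are borrowed. Stages of geometrically decreasing weight are from~\cite{DGIM}. Reading a number one digit at a time, given its leading digits, is the augmented indexing argument of~\cite{MNSW}. Hiding tuples from the first part of the stream follows the Boolean hidden hypermatching problem~\cite{VY}, although we use a different test and a standard second moment calculation. Encoding constraints in the digits of sizes is classical~\cite{GJ}, and is also central to the recent additive hardness results for bin packing~\cite{OAI,DA}. Forcing labels to agree through their squares goes back to Behrend~\cite{Beh}.

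\subsubsection{The Algorithm}

As in~\cite{KK,CV}, we estimate ranks separately in each dyadic class of sizes. A window needs ranks in suffixes of the stream. We obtain them without storing more full sizes, up to a constant factor, than one ordinary rank summary would. A few sizes are selected as pivots and are never discarded while their summary is in use. The history is then recorded with short names of pivots.

\subsubsection{Results Used without Proof}

We use basic facts about entropy and two standard tail bounds. If $Z$ is a sum of $t$ independent $0$-$1$ variables, then
\begin{equation}\label{tails}
\Pr[Z>\E Z+xt]\le e^{-2x^2t}\quad(x>0),\qquad
\Pr[Z>2\,\E Z]\le e^{-\E Z/3}.
\end{equation}
The algorithm also uses the following theorem. The lower bound does not depend on it.

\begin{theorem}[Gupta, Singhal and Wu~\cite{GSW}]\label{gsw}
Let $\ell\ge m\ge2$. There is a deterministic algorithm that reads $\ell$ elements of $\{1,\dots,2^w\}$ in one pass, uses $O(m(w+\log\ell))$ bits, and then estimates, for every $x$, the number of elements at most $x$ with error at most $\ell/m$.
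\end{theorem}

The same error bound is available before all $\ell$ elements have arrived. It suffices to complete a copy of the computation with copies of the largest element.

\section{Hidden Random Samples}\label{hidden-sec}

In this section and in Section~\ref{lower-sec}, $L$ is an integer that is at least a sufficiently large absolute constant $L_0$, and $o(1)$ refers to $L\to\infty$. Let
\begin{equation}\label{params}
\begin{gathered}
K=2^L,\quad t=40L,\quad q=KL/2,\quad R=K^3,\quad Q=qR,\\
G=K^{10},\quad M=GKL,\quad \gamma=10^{-4}.
\end{gathered}
\end{equation}
For $1\le k<K$, let $r_k=K/2^{\lfloor\log k\rfloor}$. This is a power of two, and
\begin{equation}\label{rk}
2\le r_k\le K,\qquad kr_k<2K,\qquad \sum_{k=1}^{K-1}r_k=KL.
\end{equation}

\begin{definition}\mbox{}
\begin{itemize}
\item An \emph{entry} is a pair $u=(k,i)$ with $1\le k<K$ and $0\le i<Gr_k$. Its \emph{cluster} is $k$, and $r_u$ means $r_k$. There are $M$ entries.
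\item A \emph{pattern} $X$ assigns a bit $X_u$ to each entry, with exactly one $1$ in each couple $(k,2i),(k,2i+1)$. There are $2^{M/2}$ patterns.
\item A \emph{query} is a sequence of $Q$ tuples of $t$ entries each. The tuples are numbered $1,\dots,Q$ and are divided into $q$ groups of $R$.
\item Under the distribution $D_0$, all entries of the query are independent and uniform. Under $D_X$, one uniformly chosen tuple in each group instead draws its entries independently and uniformly from $\{u:X_u=1\}$. The groups are independent.
\item A query is \emph{light} for $X$ if its entries are distinct and every tuple has at most $3t/4$ entries with $X_u=1$.
\item A query is \emph{heavy} for $X$ if its entries are distinct and it has $q$ tuples with two properties: all their entries have $X_u=1$, and together they have at most $tr_k$ entries in cluster $k$, for every $k$.
\end{itemize}
\end{definition}

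\begin{lemma}\label{typical-lemma}
For every pattern $X$, a query from $D_0$ is light with probability $1-o(1)$, and a query from $D_X$ is heavy with probability $1-o(1)$.
\end{lemma}

\begin{proof}
In the case of $D_X$, condition on the positions of the chosen tuples. In both cases the $Qt$ entries are now independent, and each takes any given value with probability at most $2/M$. A repetition has probability at most $(Qt)^2/M=400L^3/K^3$.

Under $D_0$ each entry has $X_u=1$ with probability $\frac12$. By~(\ref{tails}), some tuple has more than $3t/4$ such entries with probability at most $Qe^{-t/8}\le QK^{-7}=o(1)$.

Under $D_X$ each entry of a chosen tuple lies in cluster $k$ with probability $r_k/(KL)$. The expected number of these entries in cluster $k$ is $tr_k/2\ge t$. By~(\ref{tails}), some cluster $k$ receives more than $tr_k$ of them with probability at most $Ke^{-t/3}=o(1)$.
\end{proof}

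\begin{lemma}\label{moment-lemma}
Let $\mu$ give the patterns nonnegative weights with sum at most $1$, each weight being at most $2^{-(1-\gamma)M/2}$. Then for every set $T$ of queries,
\[
\Bigl|\sum_X\mu(X)\bigl(D_X(T)-D_0(T)\bigr)\Bigr|=o(1),
\]
uniformly in $\mu$ and $T$.
\end{lemma}

\begin{proof}
Let $\Lambda_X$ be the density of $D_X$ with respect to $D_0$. All expectations in this proof are under $D_0$. By the Cauchy--Schwarz inequality, the square of the left side is at most
\begin{equation}\label{second}
\E\Bigl(\sum_X\mu(X)(\Lambda_X-1)\Bigr)^2
=\sum_{X,X'}\mu(X)\mu(X')\bigl(\E[\Lambda_X\Lambda_{X'}]-1\bigr).
\end{equation}
For a tuple $e$, put $\ell_X(e)=2^t\prod_{u\in e}X_u$. Then $\Lambda_X$ is the product, over the groups, of the average of $\ell_X(e)$ in the group. Let $a$ be the fraction of couples on which $X$ and $X'$ agree. We have $\E\,\ell_X(e)=1$ and $\E[\ell_X(e)\ell_{X'}(e)]=4^t(a/2)^t=(2a)^t$. Different tuples are independent, so
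\[
\E[\Lambda_X\Lambda_{X'}]=\Bigl(1+\frac{(2a)^t-1}{R}\Bigr)^q .
\]

Case 1: $a\le0.51$. Then $(2a)^t\le1.02^{40L}\le K^{3/2}$. These pairs contribute at most $\exp(qK^{3/2}/R)-1=o(1)$ to~(\ref{second}).

Case 2: $a>0.51$. For a fixed $X$, at most $2^{M/2}e^{-\gamma M}$ patterns $X'$ are in this case, by~(\ref{tails}). Their weight is at most $2^{\gamma M/2}e^{-\gamma M}\le e^{-\gamma M/2}$. These pairs contribute at most $2^{tq}e^{-\gamma M/2}$, which is $o(1)$ because $tq=o(M)$.
\end{proof}

\begin{lemma}\label{memory-lemma}
Let $X^1,\dots,X^P$ be independent uniform patterns, and let $\sigma$ be a function of them with at most $2^s$ values. Let $j$ be an independent uniform element of $\{1,\dots,P\}$, and put $V=(j,\sigma,X^1,\dots,X^{j-1})$. Assume that a deterministic test sees only $V$ and a query, and that its acceptance probability for a query from $D_{X^j}$ exceeds that for a query from $D_0$ by at least $0.4$. Then $s=\Omega(PM)$.
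\end{lemma}

\begin{proof}
By the chain rule,
\[
H(X^j\mid V)=\frac1PH(X^1,\dots,X^P\mid\sigma)\ge\frac M2-\frac sP .
\]
Let $\mu_V$ be the distribution of $X^j$ given $V$, and let $Z=\log(2^{M/2}\mu_V(X^j))$. The inequality says that $\E Z\le s/P$. Since $\max(\log y,0)\le y$ for $y>0$, we have $\E\max(-Z,0)\le\E\,2^{-Z}\le1$. Markov's inequality for $\max(Z,0)$ gives
\[
\Pr[Z>\gamma M/2]\le\frac{2(s/P+1)}{\gamma M}.
\]
For each value of $V$, apply Lemma~\ref{moment-lemma} to the set of accepted queries and to $\mu_V$ restricted to the patterns with $Z\le\gamma M/2$. The other patterns contribute at most their probability. Hence $0.4\le o(1)+2(s/P+1)/(\gamma M)$, and the lemma follows.
\end{proof}

\section{Main Results}\label{main-sec}

The quantities $\Gamma$ and $\Delta$ are defined in~(\ref{GD}). All hidden constants are absolute. Theorem~\ref{lower-theorem} is proved in Section~\ref{lower-sec} and Theorem~\ref{upper-theorem} in Section~\ref{upper-sec}.

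\begin{theorem}[Main]\label{lower-theorem}
There is a constant $\epsilon_0>0$ with the following property. Assume that $n^{-1/2}\le\epsilon\le\epsilon_0$, $0<\delta\le\frac13$, and $w\ge10\log n$. Then every randomized sliding window $(\epsilon,n^{1/10})$-approximation for $S(\delta)$-bin packing uses
$\Omega(\frac w\epsilon\log\Gamma\log\Delta)$ bits of space.
\end{theorem}

\begin{theorem}\label{upper-theorem}
Assume that $\frac1n\le\epsilon\le\frac12$, $0<\delta\le\frac12$, and $w\ge\log n$. Then there is a deterministic sliding window $(\epsilon,1)$-approximation for $S(\delta)$-bin packing that uses
$O(\frac1\epsilon(w+\log^3\frac1\epsilon)\log\Gamma\log\Delta)$ bits of space.
\end{theorem}

\begin{corollary}\label{tight-corollary}
Assume the hypotheses of Theorem~\ref{lower-theorem} and $w\ge\log^3\frac1\epsilon$. The least space of an $(\epsilon,1)$-approximation for $S(\delta)$-bin packing, deterministic or randomized, is
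\[
\begin{array}{ll}
\Theta(\frac1\epsilon\log^2\frac1\delta)\ \mbox{words}&\mbox{if }\epsilon\le\delta,\\[3pt]
\Theta(\frac1\epsilon\log\frac1\epsilon\log\frac1\delta)\ \mbox{words}&\mbox{if }\frac1n\le\delta\le\epsilon,\\[3pt]
\Theta(\frac1\epsilon\log\frac1\epsilon\log n)\ \mbox{words}&\mbox{if }\delta\le\frac1n.
\end{array}
\]
\end{corollary}

\begin{proof}
Evaluate $\Gamma$ and $\Delta$ in Theorems~\ref{lower-theorem} and~\ref{upper-theorem}.
\end{proof}

In particular, for fixed $\epsilon\le\epsilon_0$ and $\delta=\delta(n)\le\frac13$, a constant number of words suffices exactly when $\delta$ is bounded away from zero. This is the case treated in~\cite{BF}.

\section{Lower Bound for Randomized Algorithms}\label{lower-sec}

Let $\Gamma_0=2^{100L_0}$ and $\epsilon_0=1/\Gamma_0$. Until the last case of the proof of Theorem~\ref{lower-theorem}, we assume $\Gamma\ge\Gamma_0$. We use the parameters~(\ref{params}) with $L=\lfloor\frac1{100}\log\Gamma\rfloor$, and put
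\[
N=K^{14},\qquad\theta=2^{-3\lceil\log n\rceil},\qquad d=\lfloor w/10\rfloor .
\]
Note that $K^{100}\le\Gamma\le\Delta\le n$.

\subsection{Items and Full Bins}

A \emph{coded item} is given by a triple $(\alpha,\beta,v)$, where $\alpha\ge1$ and $\beta$ are integers and $|\beta|,|v|\le n$. Its size is
\[
(\alpha+\theta\beta+\theta^2v)/N .
\]
We call $\alpha$ its number of \emph{units} and $v$ its \emph{value}. For a set of at most $n$ coded items we have $|\theta\sum v|<1$ and $|\theta\sum\beta+\theta^2\sum v|<\frac12$. This gives three facts about such a set.
\begin{itemize}
\item With more than $N$ units, it does not fit in a bin.
\item With at most $N-1$ units, it fits and leaves free space at least $\frac1{2N}$.
\item With exactly $N$ units, it fits if and only if $\sum\beta<0$, or $\sum\beta=0$ and $\sum v\le0$.
\end{itemize}
A set that has exactly $N$ units and fits is called \emph{full}.

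\begin{definition}
We use four kinds of coded items.
\begin{itemize}
\item A \emph{data item} of cluster $k$, where $1\le k<K$, has a triple $(k,G,v)$.
\item A \emph{filler} has the triple $(1,2G,0)$.
\item A \emph{token} of label $e$, where $1\le e\le Q$, has a triple $(K(G+e),e^2,v)$.
\item An \emph{anchor} $[k,\rho,e,z]$, where $0\le k<K$, $0\le\rho\le tK$, $(k,\rho)\ne(0,0)$ and $1\le e\le Q$, has the triple
\[
\bigl(N-k-\rho K(G+e),\ -\chi G-\rho e^2,\ -z\bigr).
\]
Here $\chi=1$ if $k>0$, and $\chi=0$ otherwise.
\end{itemize}
\end{definition}

For large $L$ we have $\rho e^2\le10K^9L^3<G$ and $k+\rho K(G+e)\le K+80LK^{12}<N/2$.

\begin{lemma}\label{full-lemma}
A set of at most $n$ items of these kinds is full if and only if it consists of one anchor $[k,\rho,e,z]$, one data item of cluster $k$ if $k>0$, and $\rho$ tokens of label $e$, and the values of the items other than the anchor sum to at most $z$.
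\end{lemma}

\begin{proof}
A set with this composition has $N$ units and $\sum\beta=0$. It is therefore full exactly when the condition on the values holds. It remains to show that every full set has this composition.

A full set has $\sum\beta\le0$, so it contains an anchor. An anchor has more than $N/2$ units, so there is only one, say $[k,\rho,e,z]$. The other items have $\sum\beta\le\chi G+\rho e^2<(\chi+1)G$. They include no filler and at most $\chi$ data items. Counting units modulo $K$ shows that, if $k>0$, there is a data item and its cluster is $k$.

Let $e_1,\dots,e_{\rho'}$ be the labels of the tokens. We now have
\[
\sum_i e_i^2\le\rho e^2<G,\qquad \rho'G+\sum_i e_i=\rho G+\rho e .
\]
Both $\sum e_i$ and $\rho e$ are less than $G$. Hence $\rho'=\rho$ and $\sum e_i=\rho e$. Then $\sum(e_i-e)^2=\sum e_i^2-\rho e^2\le0$, so every label is $e$.
\end{proof}

\subsection{The Input Stream}

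Let $J$ be the largest power of two with $JM\le L/(160\epsilon)$, and let $Y=JKM$. Since $1/\epsilon\ge K^{100}$ and $M=K^{11}L$, the number $J$ is a multiple of $N$. Also,
\begin{equation}\label{JY}
JM\ge\frac{L}{320\epsilon},\qquad Y\le\frac{KL}{160\epsilon}\le\frac N{10\epsilon}.
\end{equation}
A power of two $h$ is \emph{admissible} if
\begin{equation}\label{adm}
\max\Bigl(Nn^{1/10},\ \frac{nN^2}{\Delta Y}\Bigr)\le h\le\frac n{10Y}.
\end{equation}
By~(\ref{JY}), the ratio of the right end to the left end is at least
$\min(\epsilon n^{0.9}/N^2,\ \Delta/(10N^2))$. This is at least $\Delta^{0.12}$, because $\epsilon\ge n^{-1/2}$ and $N^2\le\Delta^{0.28}$. So there are at least $\frac1{10}\log\Delta$ admissible numbers.

\medskip\noindent{\bf The First Part.}
There is one \emph{stage} for each admissible $h$, in decreasing order of $h$. A stage consists of $J$ \emph{chunks}. Number all chunks $c=0,1,\dots$ in order of arrival. Chunk $c$ stores $d$ patterns $X^{c,1},\dots,X^{c,d}$. If it belongs to the stage of $h$, it contains, for each entry $u=(k,i)$, exactly $hr_u$ data items of cluster $k$ and value
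\[
v_{c,u}=cM+i+\frac1{r_u}\sum_{b=1}^d8^{-b}X^{c,b}_u .
\]
By~(\ref{rk}), this chunk has fewer than $2hKM$ units. Since $h$ is halved from one stage to the next,
\begin{equation}\label{suffix}
\mbox{chunk $c$ and all later chunks together have fewer than $4hY$ units.}
\end{equation}
In particular the first part has fewer than $n$ items. Each chunk has at least $M$ items and $i<M$, so all values are less than $n$.

\medskip\noindent{\bf The Second Part.}
The following procedure examines one pattern $X^{c,b}$.

\medskip\noindent{\bf Algorithm Complete-Window}

\noindent Input: a chunk number $c$ in the stage of $h$, an index $b\le d$, the patterns $X^{c,1},\dots,X^{c,b-1}$, and a query with distinct entries.

\noindent Steps:
\begin{enumerate}
\item Let $\omega:=8^{-b}$. For each entry $u=(k,i)$, let
$z_u:=cM+i+\frac1{r_u}\bigl(\sum_{b'<b}8^{-b'}X^{c,b'}_u+\frac\omega4\bigr)$.
\item For each entry $u=(k,i)$ outside the query, append $hr_u$ anchors $[k,0,1,cM+i+\frac12]$.
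\item For each entry $u=(k,i)$ in tuple $e$, append $hr_u$ anchors $[k,1,e,z_u]$. Also append $2hr_u$ tokens of label $e$, half of value $0$ and half of value $-\omega/r_u$.
\item For each tuple $e$, let $\rho_e:=\sum_{u\in e}r_u$ and append $h$ anchors $[0,\rho_e,e,-t\omega/4]$. These are the \emph{gates} of $e$.
\item Let $A$ be the number of anchors, and let $B:=10hY/N$. Append fillers until the fillers and the chunks after $c$ have $(N-1)(B-A)$ units in total.
\item Let $\pi$ be the power of two in $[1/\Delta,2/\Delta)$. Append \emph{padding items} of size $\pi$ until the window begins with the first item of chunk $c$.
\end{enumerate}
\noindent{\bf End of Algorithm}

\begin{lemma}\label{valid-lemma}
Complete-Window is well defined, and every size in the stream is a multiple of $2^{-w}$ in $[\delta,1]$. Moreover $B-A\ge8hY/N$, and the coded items of the final window have $(N-1)B+A$ units.
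\end{lemma}

\begin{proof}
We have $A\le hKM+hQ\le2hKM\le2hY/N$, so $B-A\ge8hY/N$. Thus $(N-1)(B-A)\ge4hY$, and step 5 is possible by~(\ref{suffix}).

In the sense of Lemma~\ref{full-lemma}, the anchors together call for as many data items of each cluster as chunk $c$ has. They also call for $2h\rho_e$ tokens of label $e$, which is the number supplied. Hence chunk $c$, the tokens and the anchors have $NA$ units. With the later chunks and the fillers, the total is $(N-1)B+A\le NB=10hY\le n$. Each coded item has at least one unit, so step 6 is possible.

A coded item has between $1$ and $N-1$ units, so its size is in $[\frac1{2N},1]$. Also $\delta\le\frac1\Delta\le\pi\le\frac1{2N}$, and $\pi$ is a power of two that is at least $\frac1n$. The sizes of coded items are multiples of $\theta^28^{-d}/(4KN)$. They need $6\lceil\log n\rceil+3d+2+15L\le7\log n+0.3w\le w$ bits.
\end{proof}

\subsection{Packing the Final Window}

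In this subsection $X=X^{c,b}$. The digits after position $b$ contribute less than $\omega/(7r_u)$ to $v_{c,u}$. Therefore
\begin{equation}\label{digit}
v_{c,u}\le z_u\ \mbox{ if }X_u=0,\qquad
\frac{3\omega}{4r_u}\le v_{c,u}-z_u\le\frac{\omega}{r_u}\ \mbox{ if }X_u=1 .
\end{equation}

\begin{lemma}\label{light-lemma}
If the query is light for $X$, then $\Opt\le B$.
\end{lemma}

\begin{proof}
Give each anchor of an entry $u$ one data item of $u$ from chunk $c$. If $u$ is in the query, add one of the tokens of $u$, of value $0$ if $X_u=0$ and of value $-\omega/r_u$ if $X_u=1$. These sets are full by Lemma~\ref{full-lemma} and~(\ref{digit}).

Give each gate of a tuple $e$ exactly $r_u$ of the remaining tokens of each $u\in e$. An entry with $X_u=0$ contributes total value $-\omega$, and any other entry contributes $0$. At least $t/4$ entries of $e$ have $X_u=0$, so these sets are full as well. We have packed chunk $c$, all tokens and all anchors in $A$ bins.

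Open $B-A$ further bins. The later chunks have fewer than $4hY\le(B-A)N/2$ units. So each of their items in turn can go to a bin that has fewer than $N/2$ units, and no bin exceeds $N/2+K\le N-1$ units. The fillers bring each of these bins to exactly $N-1$ units.

Each of these bins still has room for $1/(2N\pi)$ padding items. This is an integer larger than $\Delta/(4N)$. By~(\ref{adm}), the bins have room for at least $\frac{8hY}{N}\cdot\frac{\Delta}{4N}\ge n$ padding items.
\end{proof}

\begin{lemma}\label{heavy-lemma}
If the query is heavy for $X$, then $\Opt\ge B+\frac{hKL}{8N}$.
\end{lemma}

\begin{proof}
Fix $q$ tuples as in the definition of a heavy query. Call these tuples and their entries \emph{marked}. For $i\ge-1$, let
\[
\phi(k,i)=\frac{|\{i'>i:(k,i')\mbox{ is a marked entry}\}|}{tr_k}.
\]
Then $0\le\phi(k,i)\le1$. We give the items of the window nonnegative prices.
\begin{itemize}
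\item A data item of the entry $(k,i)$ in chunk $c$ has price $\phi(k,i)$.
\item An anchor of the entry $(k,i)$ has price $1-\phi(k,i-1)$.
\item A token of value $-y$ whose label is a marked tuple has price $y/(t\omega)$.
\item A gate has price $\frac34$ if its tuple is marked, and price $1$ otherwise.
\item All other items have price $0$.
\end{itemize}

{\bf Claim~\ref{heavy-lemma}.1.} The total price is $A-hq/4$.

The difference $\phi(k,i-1)-\phi(k,i)$ is $1/(tr_k)$ if $u=(k,i)$ is marked, and $0$ otherwise. A marked entry also has $hr_u$ tokens of price $1/(tr_k)$. So in both cases the anchors, data items and tokens of $u$ have total price $hr_u$, which is the number of anchors of $u$. The $hQ$ gates have total price $hQ-hq/4$. This proves the claim.

{\bf Claim~\ref{heavy-lemma}.2.} Every full set in the window has price at least $1$.

Apply Lemma~\ref{full-lemma}. If the anchor is a gate of an unmarked tuple, it has price $1$ by itself. If it is a gate of a marked tuple, the tokens have total value at most $-t\omega/4$, and hence total price at least $\frac14$.

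Now let the anchor belong to the entry $u=(k,i)$. Every token has value at least $-\omega/2\ge-\frac1{16}$, and $z_u\le cM+i+\frac12$. So the data item in the set has value less than $cM+i+1$. The chunks before $c$ have left the window. The data item therefore belongs to an entry $(k,i')$ of chunk $c$ with $i'\le i$.

If $i'<i$, or if $u$ is unmarked, the data item has price at least $\phi(k,i-1)$, and we are done. Otherwise $i'=i$ and $X_u=1$. By~(\ref{digit}), the token has value $-y$ with $y\ge3\omega/(4r_u)$. Both $\omega/y$ and $r_u$ are powers of two, so $y\ge\omega/r_u$. The token then has price at least $1/(tr_k)=\phi(k,i-1)-\phi(k,i)$. This proves the claim.

By the two claims, in any packing at most $A-hq/4$ bins contain a full set. Every other bin holds at most $N-1$ units. Lemma~\ref{valid-lemma} gives
\[
(N-1)B+A\le(N-1)\Opt+A-hq/4 .
\]
Since $q=KL/2$, the lemma follows.
\end{proof}

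\subsection{Full Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{lower-theorem}]
Consider an $(\epsilon,n^{1/10})$-approximation with $s$ bits of space.

\medskip\noindent{\bf Case 1: $\Gamma\ge\Gamma_0$.}
By~(\ref{JY}) and~(\ref{adm}), we have $\epsilon B\le\frac{hKL}{16N}$ and $n^{1/10}<\frac{hKL}{16N}$. By Lemmas~\ref{light-lemma} and~\ref{heavy-lemma}, a correct output is at most $(1+\epsilon)B+n^{1/10}$ for a light query, and is larger than this for a heavy query.

Choose all patterns $X^{c,b}$ independently and uniformly, and order them lexicographically by $(c,b)$. Their number is $P\ge\frac1{10}Jd\log\Delta$. Let $\sigma$ be the memory of the algorithm after the first part of the stream.

Consider the following test. It receives $\sigma$, a uniform pair $(c,b)$, the patterns before $X^{c,b}$, and a query. It rejects if the query repeats an entry. Otherwise it resumes the algorithm from $\sigma$ on the items of Complete-Window, and accepts if the output exceeds $(1+\epsilon)B+n^{1/10}$. The test can construct these items, because the numbers of items and units in the chunks do not depend on the patterns.

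By Lemma~\ref{typical-lemma}, the test accepts with probability at least $\frac34-o(1)$ under $D_{X^{c,b}}$, and at most $\frac14+o(1)$ under $D_0$. Fix the random string of the algorithm so that the difference is at least $0.4$. Lemma~\ref{memory-lemma} and~(\ref{JY}) give
\[
s=\Omega(PM)=\Omega(JM\cdot d\cdot\log\Delta)=\Omega\Bigl(\frac w\epsilon\log\Gamma\log\Delta\Bigr).
\]

\noindent{\bf Case 2: $\Gamma<\Gamma_0$.}
Since $1/\epsilon\ge\Gamma_0$, we have $\Delta\le1/\delta<\Gamma_0$. It is enough to prove $s=\Omega(w/\epsilon)$. We reduce from rank estimation, as in~\cite{CV}.

Let $g=\lceil8\epsilon n\rceil$ and $m=\lfloor n/(2g)\rfloor=\Theta(1/\epsilon)$. Choose independent uniform $d$-bit integers $y_0,\dots,y_{m-1}$. The stream begins with $g$ items of size $\frac38+2^{-w}(i2^d+y_i)$ for each $i$. These sizes are in $[\frac38,\frac12)$.

Suppose that we want a bit $\xi$ of $y_i$ and know the bits above it. In the formula for the $i$-th size, replace $\xi$ by $0$ and all lower bits of $y_i$ by $1$, and call the result $x$. Append $n-mg\ge mg$ items of size $1-x$. Each new item needs its own bin, and the items of size at most $x$ can all join these bins. The remaining items cannot, and they fit two to a bin. Hence
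\[
\Opt=n-mg+\lceil g(m-1-i+\xi)/2\rceil .
\]
The two possible values differ by at least $4\epsilon n-1>\epsilon n+n^{1/10}$. So the memory after the first $mg$ items, together with the higher bits, determines $\xi$ with probability at least $\frac34$. By Fano's inequality and the chain rule over the $md$ bits, $s=\Omega(md)=\Omega(w/\epsilon)$.
\end{proof}

\section{Deterministic Sliding Window Algorithm}\label{upper-sec}

The notation of Sections~\ref{hidden-sec} and~\ref{lower-sec} is no longer in force. For a multiple $x$ of $2^{-w}$, let $x^-=x-2^{-w}$.

\subsection{Ranks in All Prefixes of a List}

The next lemma uses the merging of Munro and Paterson~\cite{MP} and dyadic blocks as in~\cite{AM}. It applies them to names of $O(\log m)$ bits, so that their logarithmic overhead is not multiplied by $w$.

\begin{lemma}\label{prefix-lemma}
Let $m\ge2$ be a power of two and let $E\ge1$ be an integer. Divide a stream of at most $mE$ items into batches of $E$ items, and let $F_i(x)$ be the number of items of size at most $x$ in the first $i$ batches. There is a deterministic summary of $O(m(w+\log E+\log^3m))$ bits that, at any time after batch $i$ is complete, estimates $F_i(x)$ for every $x$ with error at most $15E$.
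\end{lemma}

\begin{proof}
We run the algorithm of Theorem~\ref{gsw} with $\ell=mE$. At the end of batch $i$ it gives an integer valued function $f$ with $f(0)=0$ and $|f-F_i|\le E$.

{\bf Pivots.} We keep a growing set of pivots. With each pivot $p$ we store its \emph{birth} $j$ and an estimate of $F_j(p)$ with error at most $E$. The initial pivots are $0$ and $1$, with birth $0$.

At the end of batch $i$, repeat the following while there are consecutive pivots $p<p'$ with $f(p'^-)-f(p)\ge6E$. Take the least size $x>p$ with $f(x)-f(p)\ge3E$, and make it a pivot with birth $i$ and estimate $f(x)$.

In such a step $x<p'$ and $f(p'^-)-f(x^-)>3E$. So each of $(p,x]$ and $[x,p')$ contains at least $E$ items. After the first step, every closed interval between consecutive pivots therefore contains at least $E$ items. An item is in at most two such intervals, so there are at most $2m+1$ pivots. When the repetition stops, fewer than $8E$ items of the first $i$ batches lie strictly between any two consecutive pivots. The \emph{name} of a pivot is its position in the order of creation.

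Round each item of batch $i$ up to the nearest pivot of birth less than $i$. Let $\tilde F_i$ be the analogue of $F_i$ for the rounded items. Rounding does not change whether an item is at most a pivot that already exists. So for a pivot $p$ of birth $j\le i$,
\begin{equation}\label{pivot}
F_i(p)=F_j(p)+\tilde F_i(p)-\tilde F_j(p).
\end{equation}

{\bf Rounded items.} Let $\lambda=\log m$. During a batch we count its rounded items exactly, with one counter per pivot. At its end we list the names of the rounded items of ranks $\lceil aE/(m\lambda)\rceil$, for $a=1,\dots,m\lambda$. With weight $E/(m\lambda)$ per name, this list gives all ranks in the batch with error at most $E/(m\lambda)$.

A \emph{block} of level $l\le\lambda$ consists of the batches $a2^l+1,\dots,(a+1)2^l$, for an integer $a$. When a block of level $l\ge1$ is complete, we merge the sorted lists of its two halves, keep every second name, and double the weight. The two old lists are discarded. By induction, the new list has $m\lambda$ names and rank error at most $(l+1)2^lE/(m\lambda)$. Only $O(\lambda)$ lists exist at a time.

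Whenever a list of level $l\ge0$ is formed, we copy every $(m/2^l)$-th name to an archive, with weight $E/\lambda$. The copy has $2^l\lambda$ names and adds error at most $E/\lambda$. The archive holds at most $(\lambda+1)m\lambda$ names. The first $i$ batches are a disjoint union of at most $\lambda$ blocks. So the archive gives $\tilde F_i$ with error at most $(\lambda+1)E/\lambda+E\le3E$.

{\bf Estimates.} Given $i$ and $x$, take the largest pivot $p\le x$ of birth at most $i$. Then $0\le F_i(x)-F_i(p)<8E$, and~(\ref{pivot}) gives $F_i(p)$ with error at most $7E$.

The summary of Theorem~\ref{gsw}, the pivots and the counters take $O(m(w+\log(mE)))$ bits. The lists and the archive take $O(m\log^3m)$ bits.
\end{proof}

\subsection{Full Approximation Scheme}

Let $m$ be the least power of two that is at least $2048/\epsilon$, and let $\kappa=\lceil\log\Gamma\rceil+2$. For $0\le j<\kappa$, \emph{class $j$} consists of the sizes in $(2^{-j-1},2^{-j}]$. Items in these classes are \emph{large}. Any other item has size at most $\frac1{4\Gamma}$. Such an item can exist only if $\Gamma=1/\epsilon$, so its size is at most $\epsilon/4$.

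The \emph{scales} are the powers of two from the largest one that is at most $\max(1,\delta n)$ to the least one that is at least $2n$. There are $O(\log\Delta)$ scales. Arrival times are stored as ages, truncated at $n$.

\medskip\noindent{\bf Algorithm Window-Packing}

\noindent Input: $n$, $\epsilon$, $\delta$, and a stream of items of size at least $\delta$.

\noindent Steps at each arrival, for every scale $B$:
\begin{enumerate}
\item Maintain the sum of all sizes modulo $B/m$. Make a record of the current time for each multiple of $B/m$ that the sum newly reaches or passes. Keep the last $m$ records.
\item Let $E_j:=\lceil2^jB/(m\kappa)\rceil$. Cut the items of class $j$ into consecutive \emph{segments} of $mE_j$ items. If $E_j=1$, store a segment exactly, with its arrival times. Otherwise store the summary of Lemma~\ref{prefix-lemma} with $E=E_j$, and the time at which each batch ends.
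\item Keep the unfinished segment of each class, and the $3\kappa$ most recently finished segments among all classes.
\end{enumerate}
\noindent Steps for an output:
\begin{enumerate}\setcounter{enumi}{3}
\item Take the least scale $B$ for which the number $y$ of kept records in the window is less than $m$. Let $\hat W:=(y+1)B/m$.
\item From the segments of this scale, form the list $I^-$ of Claim~\ref{upper-theorem}.2 below.
\item Output $\max\bigl(\Opt(I^-)+\lceil512B/m\rceil,\ \lfloor\hat W/(1-\epsilon/4)\rfloor+1\bigr)$.
\end{enumerate}
\noindent{\bf End of Algorithm}

\begin{proof}[Proof of Theorem~\ref{upper-theorem}]
Each scale keeps at most $4\kappa$ segments, each of length $n^{O(1)}$. The space bound follows from Lemma~\ref{prefix-lemma}. Let $W$ be the total size of the window, and let $I$ be the list of its large items.

\medskip{\bf Claim~\ref{upper-theorem}.1.} The scale in step 4 exists. It satisfies $W\le B\le4\Opt$ and $W\le\hat W\le W+2B/m$.

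At any scale, the number of records made during the window differs from $Wm/B$ by less than $1$. If fewer than $m$ kept records are in the window, then every record made during the window has been kept. This gives $W\le\hat W\le B$ and $\hat W\le W+2B/m$.

Every scale $B\ge2W$ has $y<m$, and the largest scale is one of them. So the chosen scale is either the smallest scale or is less than $4W$. Since $\Opt\ge\max(1,W)$ and $W\ge\delta n$, the claim follows.

\medskip{\bf Claim~\ref{upper-theorem}.2.} The kept segments determine a list $I^-$ with
$\Opt(I^-)\le\Opt(I)\le\Opt(I^-)+\lceil512B/m\rceil$.

A finished segment has total size more than $mE_j2^{-j-1}\ge B/(2\kappa)$. Since $W\le B$, at most $2\kappa$ finished segments lie inside the window. At most one more per class begins before the window and ends inside it. So every segment that meets the window has been kept.

Consider a kept segment of class $j$ with $E_j>1$. Suppose that it has $i_2$ complete batches, of which $i_1$ end before the window. Its part in the window differs from the union of batches $i_1+1,\dots,i_2$ by fewer than $2E_j$ items. That union has $(i_2-i_1)E_j-F_{i_2}(x^-)+F_{i_1}(x^-)$ items of size at least $x$. So we can count the window items of size at least $x$ in this segment with error at most
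\[
32E_j\le64\cdot2^jB/(m\kappa).
\]
For $E_j=1$ there is no error.

Let $C_j(x)$ be the number of items of class $j$ in the window with size at least $x$. Summing over the at most $4\kappa$ kept segments, we obtain estimates $\hat C_j$ and known bounds $e_j$ such that
\[
|\hat C_j(x)-C_j(x)|\le e_j\ \mbox{ for all }x,\qquad\sum_j2^{-j}e_j\le256B/m .
\]
Put $C_j^-(x)=\max\bigl(0,\max_{x'\ge x}\lceil\hat C_j(x')-e_j\rceil\bigr)$. This function is nonincreasing and integer valued, and $C_j-\lfloor2e_j\rfloor\le C_j^-\le C_j$. Let $I_j^-$ be the list that has $C_j^-(x)$ items of size at least $x$ for every size $x$. Let $I^-$ be the union of these lists.

Since $C_j^-\le C_j$, the items of $I^-$ can take the places of distinct items of $I$. Hence $\Opt(I^-)\le\Opt(I)$.

Conversely, remove the $\lfloor2e_j\rfloor$ largest items of each class $j$ from $I$, or the whole class if it has fewer. The rest can take the places of distinct items of $I^-$. Round the removed items of class $j$ up to $2^{-j}$. Their total size is then at most $512B/m$. Powers of two, packed in decreasing order, fill every bin but the last. So $\lceil512B/m\rceil$ bins hold the removed items, and the claim is proved.

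\medskip
Add the items outside $I$ to an optimal packing of $I$ by first fit. If a new bin is opened, all bins but one are filled beyond $1-\epsilon/4$. Thus
\[
\Opt\le\max\bigl(\Opt(I),\ \lfloor W/(1-\epsilon/4)\rfloor+1\bigr),
\]
and the two claims show that the output is at least $\Opt$.

The first term of the output is at most $\Opt+2048\,\Opt/m+1\le(1+\epsilon)\Opt+1$. The second is at most $\frac{1+8/m}{1-\epsilon/4}\Opt+1\le(1+\epsilon)\Opt+1$.
\end{proof}

\section{Conclusions}

In the range of Corollary~\ref{tight-corollary}, the space complexity of sliding window bin packing is a product of three factors. The factor $\frac1\epsilon$ pays for ranks, the factor $\log\Gamma$ for classes of sizes, and the factor $\log\Delta$ for the possible total sizes of the window. None of them can be removed by randomization, by a different encoding, or by asking only for the number of bins.

Our proof of the factor $\log\Gamma$ uses the expiry of items in Claim~\ref{heavy-lemma}.2, so it does not apply to ordinary streams. We have not determined the exact space for $w<\log^3\frac1\epsilon$, or whether optimal space can be combined with fast updates.

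\begin{thebibliography}{99}
\bibitem{AM} A.~Arasu and G.~S. Manku. Approximate counts and quantiles over sliding windows. In \emph{Proc.\ PODS}, 2004.
\bibitem{BBS} T.~Batu, P.~Berenbrink and C.~Sohler. A sublinear-time approximation scheme for bin packing. \emph{Theoretical Computer Science} 410, 2009.
\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc.\ Nat.\ Acad.\ Sci.\ USA} 32, 1946.
\bibitem{BF} R.~Beigel and B.~Fu. A dense hierarchy of sublinear time approximation schemes for bin packing. arXiv:1007.1260, 2010.
\bibitem{CV} G.~Cormode and P.~Vesel\'y. Streaming algorithms for bin packing and vector scheduling. In \emph{Proc.\ WAOA}, 2019. arXiv:1905.04897.
\bibitem{DGIM} M.~Datar, A.~Gionis, P.~Indyk and R.~Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J.\ Comput.} 31(6):1794--1813, 2002.
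\bibitem{DA} I.~Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.
\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica} 1, 1981.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GSW} M.~Gupta, M.~Singhal and H.~Wu. Optimal quantile estimation: beyond the comparison model. In \emph{Proc.\ FOCS}, 2024.
\bibitem{KK} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc.\ FOCS}, 1982.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J.\ Comput.\ Syst.\ Sci.} 57, 1998.
\bibitem{MP} J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science} 12, 1980.
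\bibitem{OAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.
\bibitem{VY} E.~Verbin and W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. In \emph{Proc.\ SODA}, 2011.
\end{thebibliography}

\end{document}
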